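# Connected Equitable Cake Division for SANN Instances via Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A division of a cake into intervals is *equitable* if every agent obtains the same value. Bhaskar, Sricharan, and Vaish proved that such a division exists when the valuations are continuous, empty pieces are worth zero, and every division gives some agent a nonempty piece of nonnegative value (the SANN condition). We give a short, self-contained proof of their theorem in its full generality, including externalities and negative values. It uses no fixed-point theorem, triangulation, or limit of approximate divisions. The proof consists of one polynomial approximation and an eigenvector argument in a real vector space of odd dimension.

## 1 Introduction

In the cake-cutting problem, $n$ agents with different tastes share the interval $[0,1]$. One of the oldest fairness requirements for this problem is *equitability* [9], which asks that nobody obtain a higher value than anybody else. When the cake stands for time or land, it is also natural to ask that each share be *connected*, that is, a single interval.

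Bhaskar, Sricharan, and Vaish [5] showed that both requirements can be met in every *some agent nonnegative* (SANN) instance. In such an instance, valuations are continuous and vanish on empty pieces, and every connected division gives at least one agent a nonempty piece of nonnegative value. Values may otherwise be negative, and they may depend on the whole division. Their proof triangulates the space of divisions, labels the vertices using a tie-breaking rule, and applies Sperner's lemma. It then refines the triangulation indefinitely and extracts a convergent subsequence.

That argument can be shortened by quoting Brouwer's fixed point theorem. Doing so only moves the work, because each of the two theorems follows from the other in a few lines (Section 4). Our aim is a proof that is short with all of the work included.

**Our Contributions.**

- We reprove the theorem of [5] for all SANN instances and their nonpositive counterparts (Theorem 1). If no division is equitable, one polynomial approximation produces a system $y_i^d=p_i(y)$, with $d$ odd and $\deg p_i<d$, that has no real solution. Two paragraphs of linear algebra show that every such system has one (Lemma 1).
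- We show that the theorem, already for nonnegative valuations with externalities, implies Brouwer's theorem for the simplex (Proposition 2). This explains why we quote neither Brouwer's theorem nor its relatives.

| Proof | Valuations covered, as stated | Main results used |
|---|---|---|
| Chèze [7] | nonnegative, additive | Borsuk–Ulam theorem |
| Barman and Verma [3] | nonnegative, no externalities | Brouwer's theorem |
| Bhaskar et al. [5] | SANN, with externalities | Sperner's lemma, arbitrarily fine triangulations, Bolzano–Weierstrass |
| This paper | SANN, with externalities | polynomial approximation (proof included), a real root in odd degree |

### Related Work

For nonnegative additive valuations, connected equitable divisions were obtained by Cechlárová, Doboš, and Pillárová [6] and by Aumann and Dombb [2]. Chèze [7] and, independently, Segal-Halevi and Sziklai [13] gave short derivations from the Borsuk–Ulam theorem. The proof in [5] adapts the Simmons–Su method for envy-freeness [14]. The closest later work is by Barman and Verma [3, Theorem 13], who apply Brouwer's theorem to continuous nonnegative valuations that depend only on the agent's own piece.

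Proving a topological statement by polynomial approximation and odd degree is an established idea. Knebusch [11] and Arason and Pfister [1] gave algebraic proofs of the Borsuk–Ulam theorem along these lines. The underlying fact, which goes back to Behrend [4], is that $n$ real forms of odd degree in $n+1$ variables have a common nontrivial real zero. Goel, Patil, and Verma [10] give an exposition using Hilbert functions and multiplicities.

Lemma 1 is a special case of that fact, and its proof combines known devices. The dimension count is standard in the theory of Gröbner bases. Reading solutions off common eigenvectors is Stickelberger's method (see [10]). The kernel-and-image argument is taken from Derksen [8]. Our part is the reduction to this special case, which is easy enough to need none of the general theory. We have not seen this reduction elsewhere.

Brouwer's theorem also has elementary combinatorial proofs, such as those of Takeuchi and Suzuki [15] and Petri and Voorneveld [12]. These establish a discrete substitute for Sperner's lemma and then pass to a limit.

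## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$th unit vector. Polynomials have real coefficients, and degree means total degree.

### 2.1 Polynomial Approximation

We use the following classical theorem, and recall Bernstein's proof for completeness.

**Proposition 1 (Weierstrass).** *If $f$ is a continuous real function on a closed cube in $\mathbb R^n$ and $\varepsilon>0$, then some polynomial $p$ satisfies $|p-f|\le\varepsilon$ on the cube.*

*Proof.* Rescale the cube to $[0,1]^n$. As $f$ is bounded and uniformly continuous, there is an $L$ with $|f(z)-f(y)|\le \varepsilon/2+L\|z-y\|_2^2$ for all $y,z$ in the cube. Let $Z_i$ be the fraction of heads in $k$ tosses of a coin with heads probability $y_i$, all tosses being independent. Then $p(y)=\mathbb E f(Z)$ is a polynomial in $y$. Since $\mathbb E(Z_i-y_i)^2\le 1/k$, we have $|p(y)-f(y)|\le\varepsilon/2+Ln/k$. Take $k$ large. ∎

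### 2.2 Cake-Cutting

The model and terminology are those of [5].

**Allocation.** A *cut-set* is a point of the simplex
$$\Delta^{n-1}=\Big\{x\in\mathbb R^n : x_i\ge 0 \text{ for all } i,\ \sum_i x_i=1\Big\}.$$
It describes the connected allocation in which agent $i$ receives the $i$th interval from the left, of length $x_i$. We call this piece *empty* if $x_i=0$.

**Valuations.** An *instance* consists of continuous functions $v_1,\dots,v_n:\Delta^{n-1}\to\mathbb R$ such that $v_i(x)=0$ whenever $x_i=0$. The valuations are *global*, meaning that $v_i$ may depend on all coordinates of $x$.

**Equitability and happy agents.** Let $v_{\max}(x)=\max_i v_i(x)$ and $v_{\min}(x)=\min_i v_i(x)$. A cut-set $x$ is *equitable* if $v_{\max}(x)=v_{\min}(x)$. Agent $i$ is *happy* at $x$ if $v_i(x)=v_{\max}(x)$.

**SANN and SANP instances.** An instance is *SANN* if at each cut-set $x$ some agent $i$ has $x_i>0$ and $v_i(x)\ge0$. It is *some agent nonpositive* (SANP) if the same holds with $v_i(x)\le 0$.

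## 3 Existence of a Connected Equitable Allocation

We let each agent submit a real number as a *bid*, and we give no cake to anyone who is outbid by at least 1. If no cut-set is equitable, we will find bids at which a worst-off agent bids at least $1$ and every happy agent bids at most $-1$. All happy agents then have empty pieces, which the SANN condition forbids. The bids come from the following lemma.

**Lemma 1.** *Let $d$ be an odd positive integer, and let $p_1,\dots,p_n$ be polynomials in $n$ variables of degree less than $d$. Then some $y\in\mathbb R^n$ satisfies $y_i^d=p_i(y)$ for all $i\in[n]$.*

*Proof.* Let $R=\mathbb R[Y_1,\dots,Y_n]$, let $q_i=Y_i^d-p_i$, and let $I=q_1R+\dots+q_nR$.

*The space $R/I$ has odd dimension.* For $m\in\mathbb Z_{\ge0}^n$, write $m_i=da_i+r_i$ with $0\le r_i<d$, and set
$$b_m=\prod_i q_i^{a_i}Y_i^{r_i}=\prod_i Y_i^{m_i}+\text{terms of lower degree}.$$
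The $b_m$ form a basis of $R$, since they arise from the monomials, ordered by degree, through a triangular transformation with ones on the diagonal. As $q_ib_m=b_{m+de_i}$, the space $I$ is exactly the span of those $b_m$ with some $m_i\ge d$. Hence $\dim R/I=d^n$, which is odd.

*A common eigenvector gives a solution.* Call a subspace of $R/I$ *stable* if it is closed under multiplication by each variable. The whole space is stable, so we may choose a stable subspace $W$ of least odd dimension. Fix $i$. Multiplication by $Y_i$ on $W$ has a real eigenvalue $y_i$, because its characteristic polynomial has odd degree. The kernel and image of multiplication by $Y_i-y_i$ on $W$ are stable, by commutativity, and their dimensions sum to $\dim W$. The image is smaller than $W$, so its dimension is even. The kernel therefore has odd dimension, and so equals $W$. Thus any nonzero $w\in W$ satisfies $Y_iw=y_iw$ for every $i$. Since $q_i\in I$, we get $0=q_iw=q_i(y)w$, and so $q_i(y)=0$ for every $i$. ∎

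**Theorem 1 (Bhaskar, Sricharan, and Vaish [5]).** *Every SANN instance and every SANP instance has an equitable cut-set, and hence a connected equitable allocation.*

*Proof.* Negating all valuations turns SANP into SANN and preserves equitability, so assume that the instance is SANN. Suppose that no cut-set is equitable. Then
$$s_i(x)=2-4\,\frac{v_i(x)-v_{\min}(x)}{v_{\max}(x)-v_{\min}(x)}$$
is continuous on $\Delta^{n-1}$. It equals $2$ when agent $i$ has the lowest value and $-2$ when agent $i$ is happy.

Given bids $y\in\mathbb R^n$, let $x(y)$ be the cut-set whose lengths are proportional to the weights
$$\max\{0,\ 1+y_i-\max_k y_k\},\qquad i\in[n].$$
A highest bidder has weight $1$, so $x(y)$ is well defined and continuous. By Proposition 1, there are polynomials $p_i$ with
$$|p_i(y)-s_i(x(y))|\le 1\qquad\text{for all } y\in[-2,2]^n. \tag{1}$$

Choose a positive integer $K$ that bounds, for every $p_i$, both its degree and the sum of the absolute values of its coefficients. Lemma 1 with $d=2K+1$ gives $y\in\mathbb R^n$ with $y_i^d=p_i(y)$ for all $i$. This point lies in $[-2,2]^n$. Otherwise $r=\max_i|y_i|>2$ would satisfy
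$$r^{2K+1}=\max_i|p_i(y)|\le Kr^K,$$
which gives the false inequality $2^{K+1}\le K$.

Put $x=x(y)$. By (1), an agent $j$ with the lowest value at $x$ has $y_j^d\ge1$, so $y_j\ge1$. Likewise, every happy agent $i$ has $y_i^d\le-1$, so $y_i\le-1$ and its weight is zero. Thus every happy agent has an empty piece, and in particular $v_{\max}(x)=0$. But the SANN condition provides an agent with a nonempty piece and nonnegative value. That agent is happy, a contradiction. ∎

Nonnegative valuations satisfy the SANN condition however the agents are ordered, so the following consequence from [5] is immediate.

**Corollary 1.** *Every instance with nonnegative valuations has a connected equitable allocation. If, in addition, each value is a continuous nonnegative function of the agent's own interval alone, then there is such an allocation for every left-to-right order of the agents.*

The SANN condition and the value of empty pieces enter only in the last paragraph of the proof. The argument therefore covers all continuous $v_1,\dots,v_n$ for which, at every cut-set, some happy agent has a nonempty piece. This is the same property that makes the labeling in [5] a Sperner labeling.

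## 4 Relation to Brouwer's Theorem

Brouwer's theorem states that every continuous map $\Delta^{n-1}\to\Delta^{n-1}$ has a fixed point. This section compares it with Theorem 1 and is not needed for the proof above.

A reader who is willing to quote Brouwer's theorem can obtain Theorem 1 at once. If no cut-set is equitable, then
$$x\longmapsto\left(\frac{v_{\max}(x)-v_i(x)}{\sum_j\big(v_{\max}(x)-v_j(x)\big)}\right)_{i\in[n]}$$
maps the simplex continuously to itself. At a fixed point every happy agent has an empty piece, which contradicts the SANN condition as before. This is a standard kind of fixed-point argument, in the spirit of [3]. The converse is almost as quick.

**Proposition 2.** *Theorem 1, restricted to nonnegative global valuations, implies Brouwer's theorem.*

*Proof.* Let $f:\Delta^{n-1}\to\Delta^{n-1}$ be continuous and let $\varepsilon>0$. The valuations
$$v_i(x)=\frac{x_i}{f_i(x)+\varepsilon}$$
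are continuous, nonnegative, and zero on empty pieces. Let $x$ be an equitable cut-set with common value $c$. Summing $x_i=c\,(f_i(x)+\varepsilon)$ over $i$ gives $c=1/(1+n\varepsilon)$. Hence $|f_i(x)-x_i|=\varepsilon|nx_i-1|\le n\varepsilon$ for all $i$. Since $\varepsilon$ was arbitrary, the minimum of $\|f(x)-x\|_\infty$ over the compact simplex is zero. ∎

## 5 Conclusion

We proved that SANN and SANP instances have connected equitable allocations, using one polynomial approximation and one lemma of linear algebra. The parity count behind Sperner's lemma is replaced by the fact that $d^n$ is odd. No limit of divisions is needed, because a fixed approximation error already yields a contradiction.

The proof does not give an efficient algorithm, as it works in a space of dimension $d^n$. It also does not address the question, raised in [5], of whether some ordering of the agents admits a connected equitable allocation whenever every agent has nonnegative value for the whole cake.
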